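# Mixtures of $D+1$ normal or $t$ distributions in dimension $D$ can have exponentially many local minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alexandrovich, Holzmann and Ray (2013) showed that a mixture of at most $D$ elliptical densities on $\mathbb R^D$ with smooth, strictly decreasing generators has no local minimum. We ask how much of this survives with one more component. For $D\ge2$ we construct mixtures of $D+1$ normal densities with at least $2^{D-2}$ nondegenerate local minima, in which all covariance matrices have condition number arbitrarily close to one. The same holds for all light-tailed $C^2$ generators with negative derivative. For $t$ components with any prescribed degrees of freedom and unrestricted dispersion matrices, we obtain $2^{\lfloor D/2\rfloor}$ local minima, and $2^{D-o(D)}$ as $D\to\infty$. In contrast, a mixture of $D+1$ normal or $t$ densities with exactly proportional dispersion matrices has at most one local minimum, even if the degrees of freedom are distinct.

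*Key words:* finite mixtures, local minima, elliptical distributions, $t$ distribution, ridgeline

## 1 Introduction

The interpretation of a finite mixture rests on the shape of its density. Modes indicate clusters, saddle points indicate the passes between them, and a local minimum marks a gap that is surrounded by mass on all sides.

Ray and Lindsay (2005) proved that the critical points of a $K$-component normal mixture on $\mathbb R^D$ lie on a ridgeline of dimension at most $K-1$, and that there is no local minimum if $K\le D$. Alexandrovich, Holzmann and Ray (2013, Theorem 2.1) carried both statements over to elliptical components with possibly distinct generators. At $K=D+1$ a local minimum can occur, namely in the middle of a simplex of components. This picture suggests that there can be only one.

Most later work counts modes. Ray and Ren (2012) settled the case of two normal components, and Okahara and Kobayashi (2026) that of three homoscedastic ones. Edelsbrunner, Fasy and Rote (2013), Améndola, Engström and Haase (2017) and Nguyen (2026) give lower bounds for more components. Local minima have been counted in the related problem of point charges, where uniqueness for three positive charges is equivalent to Maxwell's bound (Gabrielov et al. 2026). The closest result to ours is in arXiv:2612.22234: the Riesz potential of positive charges at the vertices of a simplex has at most one local minimum in their affine span. We know of no earlier lower bound for $K=D+1$ that grows with $D$.

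Here we show that the number of local minima can jump from zero at $K=D$ to $2^{D-2}$ at $K=D+1$, even for almost spherical normal components. We also prove that the simplex picture is correct for normal and $t$ components with exactly proportional dispersion matrices. This is the counterpart for mixtures of the result on Riesz potentials, and it allows each component its own exponent and scale. Thus the theorem of Alexandrovich, Holzmann and Ray extends to $K=D+1$, with "at most one" in place of "none", under exact proportionality. For normal mixtures, no approximate form of proportionality suffices once $D\geq3$.

Section 2 contains the construction for light-tailed generators. Section 3 gives the lower and upper bounds for $t$ mixtures. Section 4 has a planar example and some consequences.

## 2 Local minima for general elliptical distributions

We call a density generator $\varphi$ *regular* if it is $C^2$ on $[0,\infty)$ with $\varphi'<0$. We call it *light-tailed* if $\varphi(\lambda t)/\varphi(t)\to0$ as $t\to\infty$ for every $\lambda>1$. The normal and contaminated normal generators have both properties.

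A *kernel* with generator $\varphi$ is a function $c\,\varphi((x-\mu)^T\Sigma^{-1}(x-\mu))$ with $c>0$ and $\Sigma$ positive definite. Up to a constant factor, the mixture densities with positive weights are the sums

$$g(x)=\sum_{i=1}^K c_i\,\varphi_i\big((x-\mu_i)^T\Sigma_i^{-1}(x-\mu_i)\big),\qquad x\in\mathbb R^D. \tag{1}$$

A local minimum is *nondegenerate* if the Hessian there is positive definite.

**Theorem 2.1.** *Let $D\ge2$ and $\varepsilon>0$. Let $\varphi_1,\dots,\varphi_{D+1}$ be regular generators, of which at least $D-1$ are light-tailed. Then some mixture (1) with these generators has at least $2^{D-2}$ nondegenerate local minima, and each of its matrices $\Sigma_i$ has condition number at most $1+\varepsilon$.*

The proof passes through several limits, so we use a stable substitute for local minima. A *well* of a continuous function $f$ is a nonempty compact set $B$ with $\min_Bf<\min_{\partial B}f$. The following facts are immediate.

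- Every well has a local minimum in its interior.
- Wells are preserved by homeomorphic changes of coordinates, by adding constants to $f$, and by multiplying $f$ by positive constants.
- Finitely many wells persist under perturbations of $f$ that are uniformly small on their union.
- If $B,B'$ are wells of $f,f'$, then $B\times B'$ is a well of $f(x)+f'(x')$.

A *block* for $\varphi_1,\dots,\varphi_d$ is a function on $\mathbb R^d$ which is the sum of a concave polynomial of degree at most two and $d$ kernels, one with each generator. The next lemma multiplies numbers of wells while only adding numbers of components. In the product constructions of Edelsbrunner, Fasy and Rote (2013) and Nguyen (2026), both numbers multiply.

**Lemma 2.2.** *Let $\varphi_1,\dots,\varphi_{D+1}$ be regular. Partition $\varphi_1,\dots,\varphi_D$ into groups, and suppose that group $j$ has a block with $N_j$ disjoint wells. Then some mixture (1) with $K=D+1$ has at least $\prod_jN_j$ nondegenerate local minima.*

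*If there is only one group and its polynomial is affine, we may keep the dispersion matrices of the block and take $\Sigma_{D+1}$ to be a multiple of $I$.*

*Proof.* Let the blocks depend on disjoint sets of coordinates of $\mathbb R^D$. Their sum has $\prod_jN_j$ disjoint wells, and we make small perturbations that preserve them.

Each kernel has the form $c_i\varphi_i(Q_i)$ with $Q_i$ a positive semidefinite form in $x-\mu_i$. If $Q_i$ is singular on $\mathbb R^D$, add $\eta|x-\mu_i|^2$ to it, with $\eta>0$ small.

The polynomials sum to $-q$ with $q$ convex. Replace $q$ by $q+\eta|x|^2$. Up to a constant, this is a positive definite form $Q$ in $x-\mu_{D+1}$, and $Q$ is spherical if $q$ is affine. As $\tau\downarrow0$,

$$\frac{\varphi_{D+1}(\tau Q)-\varphi_{D+1}(0)}{\tau\,|\varphi_{D+1}'(0)|}\to-Q$$

locally uniformly. So we obtain a function (1) with the same wells.

It remains to make the minima nondegenerate. Let $\Omega$ be the open set on which the vectors $\Sigma_i^{-1}(x-\mu_i)$ span $\mathbb R^D$. If $v\ne0$ is orthogonal to all of them, then

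$$v^T\nabla^2g(x)\,v=2\sum_ic_i\,\varphi_i'\;v^T\Sigma_i^{-1}v<0 .$$

Hence all local minima lie in $\Omega$. On $\Omega\times(0,\infty)^K$ the map $(x,c)\mapsto\nabla g(x)$ is a $C^1$ submersion, so its zero set is a $K$-dimensional $C^1$ manifold. Apply Sard's theorem to the projection of this manifold onto $c$. It shows that for almost every $c$, all critical points in $\Omega$ are nondegenerate. A small change of $c$ completes the proof. ∎

The main step is an algebraic construction in which each new variable doubles the number of wells, much as each new variable doubles the path in the cubes of Klee and Minty (1972). For a polynomial $r$ of degree at most two, let $\|r\|$ be the operator norm of the symmetric matrix of its quadratic part.

**Lemma 2.3.** *For every $m\ge0$ and $\varepsilon>0$ there are polynomials $r_1,\dots,r_{m+1}$ of degree at most two on $\mathbb R\times\mathbb R^m$, with $\|r_i\|\le\varepsilon$, such that*

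$$F(u,w)=R(u,w)-|w|^2,\qquad R=\max_ir_i,$$

*has $2^m$ disjoint wells.*

*Proof.* For $m=0$ take $r_1=\varepsilon u^2$. For the induction step, let $r_i,R,F$ satisfy the statement for $m$ and $\varepsilon/8$. We insert small copies of $F$ at two flat points of a function on a hyperbola.

In the $(u,z)$-plane put

$$E=uz-1,\qquad \ell=z+2-2u,\qquad \Gamma=4u^2-16u-8z .$$

On the hyperbola $E=0$ we have $\ell=(1+2u-2u^2)/u$ and

$$\frac{d}{du}(\Gamma-z^2)=8u-16+\frac8{u^2}+\frac2{u^3}=\frac{2\ell^2}{u}.$$

The equations $E=\ell=0$ have two solutions $P_\pm$, with $u=(1\pm\sqrt3)/2$. At these points the Jacobian determinant of $(E,\ell)$ is $z+2u=\pm2\sqrt3$. So $(E,\ell)$ are local coordinates near $P_\pm$, and there are constants $b_\pm,\nu_\pm$ such that

$$\Gamma-z^2=b_\pm+\nu_\pm E+O\big(E^2+|E\ell|+|\ell|^3\big). \tag{2}$$

The function $F(\xi,\omega)+|\zeta|$ has $2^m$ disjoint wells. Fix $M$ so large that these are also wells of both functions

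$$G_\pm(\xi,\omega,\zeta)=F(\xi,\omega)+|\zeta|+\frac{\nu_\pm}{M}\big(\zeta+R(\xi,\omega)\big).$$

Then fix $\theta\in(0,1/2]$ with $4\theta^2+M\theta/2\le\varepsilon/2$, and introduce the new variable $v=\theta z$. For $L>0$ define polynomials in $(u,v,w)$ by

$$r_i^*=\theta^2(\Gamma-ME)+2L^2\,r_i(\theta\ell/L,\,w/L)\quad(i\le m+1),\qquad r^*_{m+2}=\theta^2(\Gamma+ME).$$

The quadratic part of $\theta^2(\Gamma\pm ME)$ is $4\theta^2u^2\pm M\theta uv$, of norm at most $\varepsilon/2$. The linear part of the map $(u,v,w)\mapsto(\theta\ell,w)$ has squared norm $1+4\theta^2\le2$. Hence $\|r_i^*\|\le\varepsilon/2+4\cdot\varepsilon/8=\varepsilon$ for every $L$.

Let $F^*=\max_ir_i^*-v^2-|w|^2$. With $R$ evaluated at $(\theta\ell/L,w/L)$, we have

$$F^*=\theta^2(\Gamma-z^2)-|w|^2+L^2R+\big|\theta^2ME-L^2R\big| .$$

Near $(u,z,w)=(P_\pm,0)$ use the coordinates $(\xi,\omega,\zeta)$ given by

$$\theta\ell=L\xi,\qquad w=L\omega,\qquad\theta^2ME=L^2\big(\zeta+R(\xi,\omega)\big).$$

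As $L\to0$, these coordinates cover any given compact set, and (2) gives

$$L^{-2}(F^*-\theta^2b_\pm)=G_\pm(\xi,\omega,\zeta)+O(L)$$

uniformly on it. So for small $L$ the function $F^*$ has $2^m$ disjoint wells near each of two distinct points. ∎

We now realize the maximum in Lemma 2.3 by steep components that act as walls.

**Lemma 2.4.** *Let $d\ge2$ and $\varepsilon>0$. Let $\varphi_1,\dots,\varphi_d$ be regular and $\varphi_1,\dots,\varphi_{d-1}$ light-tailed. Then these generators have a block with $2^{d-2}$ disjoint wells, whose polynomial is affine and whose dispersion matrices have condition number at most $1+\varepsilon$.*

*Proof.* Write $\varphi=\varphi_d$. There is $b>0$ with

$$C:=2b^2\varphi''(b^2)/|\varphi'(b^2)|>1 .$$

Otherwise $\sqrt t\,\varphi'(t)$ would be nonincreasing, which forces $\varphi(t)\to-\infty$. Put $c=C-1$, write $x=(y,u,w)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, and let

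$$H(x)=\frac{\varphi\big(y^2+(u+b)^2+|w|^2\big)-\varphi(b^2)}{|\varphi'(b^2)|}+2bu+cy .$$

This is a spherical kernel plus an affine function. By Taylor's formula,

$$H(x)=c(y+u^2)-|w|^2-y^2+o(|x|^2). \tag{3}$$

Take $r_1,\dots,r_{d-1}$, $R$ and $F$ from Lemma 2.3 with $m=d-2$ and $(C/c)\|r_i\|\le\varepsilon/(2+\varepsilon)$. Put

$$W_i(x)=y+|x|^2-(C/c)\,L^2\,r_i(u/L,\,w/L).$$

The quadratic part of $W_i$ is positive definite with condition number at most $1+\varepsilon$. For small $L$ we have $W_i(-1/2,0,0)<0$. So $W_i$ is a positive multiple of $\delta_i-1$, where $\delta_i$ is a positive definite form in $x-\mu_i$ with the same condition number.

Use the coordinates $(\xi,\omega,\zeta)$ defined by

$$u=L\xi,\qquad w=L\omega,\qquad y=L^2\big(\zeta-\xi^2-|\omega|^2+(C/c)R(\xi,\omega)\big).$$

As $L\to0$, (3) and the definition of $W_i$ give, locally uniformly,

$$L^{-2}H\to c\zeta+CF(\xi,\omega),\qquad L^{-2}\min_iW_i\to\zeta. \tag{4}$$

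Let $B$ be one of the wells of $F$, with $F_0=\min_BF$ and $\gamma=\min_{\partial B}F-F_0>0$. Put $\hat B=B\times[-\gamma,\gamma]$. Let $x_0\in\hat B$ be a point with $F=F_0$ and $\zeta=\gamma/(2C)$. The first limit in (4) is

- equal to $CF_0+c\gamma/(2C)$ at $x_0$,
- at least $CF_0+\gamma$ on the side $\partial B\times[-\gamma,\gamma]$,
- at least $CF_0+c\gamma$ on the top $B\times\{\gamma\}$.

Hence we can fix $L$ so small that the following holds for each of the $2^{d-2}$ wells $B$. The value $H(x_0)$ is less than the minimum of $H$ on the side and the top, $\min_i\delta_i(x_0)>1$, and $\min_i\delta_i<1$ on the bottom $B\times\{-\gamma\}$.

Finally, consider the block

$$H+\sum_{i=1}^{d-1}\frac{\varphi_i(T\delta_i)}{\varphi_i(T)} .$$

The sum is nonnegative. Since the generators are light-tailed, as $T\to\infty$ it tends to $0$ at $x_0$ and to $\infty$ uniformly on the bottom. So for large $T$ all the disjoint sets $\hat B$ are wells. ∎

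*Proof of Theorem 2.1.* Order the generators so that the first $D-1$ are light-tailed. Apply Lemma 2.4 with $d=D$, and then Lemma 2.2 with a single group. ∎

## 3 Local minima of mixtures of $t$ distributions

The $t$ generator with $n\in(0,\infty)$ degrees of freedom in dimension $D$ is

$$\varphi(t;n)=(1+t/n)^{-p},\qquad p=(n+D)/2 .$$

We include the normal generator as $\varphi(t;\infty)=e^{-t/2}$. For finite $n$ the generator is regular but not light-tailed, so Theorem 2.1 does not cover pure $t$ mixtures. Exponential growth persists nevertheless.

**Theorem 3.1.** *Let $D\ge2$, and let $n_1,\dots,n_{D+1}\in(0,\infty]$ be arbitrary.*

*1. Some mixture of $D+1$ $t$ densities on $\mathbb R^D$ with these degrees of freedom has at least $2^{\lfloor D/2\rfloor}$ nondegenerate local minima.*

*2. For every $\varepsilon>0$ there is $D_\varepsilon$, independent of the $n_i$, such that for $D\ge D_\varepsilon$ this number can be replaced by $2^{(1-\varepsilon)D}$.*

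*Proof.* Each single generator has a block on $\mathbb R$ with one well: subtract from $\varphi(x^2)$ its tangent at a point where its second derivative is positive. We use such blocks for any generators that are left over in Lemma 2.2.

1\. It suffices to find a planar block with two disjoint wells for any two of the generators. For finite $n$, put $a=p+1>2$, $\kappa=1/(2a)$ and

$$k(U,V)=\frac{2a^2}{p(2p+1)}\Big[\Big(1+\frac U{2a}\Big)^2+\frac{2p+1}{4a^2}V^2\Big]^{-p}.$$

For $n=\infty$, put $\kappa=0$ and $k=e^{-U-V^2/2}$. Near the origin, $k$ is a uniform limit of kernels with the given generator: add a small positive constant inside the bracket, or a small multiple of $-U^2$ to the exponent.

In both cases $0\le\kappa<1/4$, and the Taylor terms of $k$ of degrees two to four are

$$\frac{U^2-V^2}2-\frac{U^3-3UV^2}6+\frac{(1+\kappa)(U^4-6U^2V^2)+3(1-\kappa)V^4}{24}.$$

Let $k_1,k_2$ belong to the two generators, and set

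$$f(x,y)=k_1(12x+120y,\;5x+119y)+k_2(-12x+120y,\;-5x+119y).$$

Both substitutions are invertible. The Taylor expansion of $f$ at the origin has these properties.

- The quadratic part is $119x^2+239y^2$.
- The coefficient of $x^3$ is zero, because the two contributions cancel.
- The coefficient of $x^2y$ is $-(144\cdot120-25\cdot120-120\cdot119)=0$.
- The coefficient of $x^4$ is $A=\frac1{24}\sum_{j=1}^2(1011-2739\kappa_j)>0$.

Let $f_1$ be the affine part of the expansion. With $x=L\xi$ and $y=L^2\eta$, we get

$$L^{-4}\big(f-f_1-(119+L^2)x^2\big)\to239\eta^2+A\xi^4-\xi^2$$

locally uniformly as $L\to0$. The limit has two disjoint wells, and $-f_1-(119+L^2)x^2$ is concave. Fixing a small $L$ and approximating $k_1,k_2$ by kernels gives the block.

2\. Fix $d\geq2$ with $2/d<\varepsilon$. Lemma 2.4 gives a block on $\mathbb R^d$ with normal kernels $c_ie^{-Q_i}$ and $2^{d-2}$ disjoint wells. There is $p_0$ such that the wells persist when any of the $e^{-Q_i}$ are replaced by $(1+Q_i/p_i)^{-p_i}$ with $p_i\ge p_0$.

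If $D\ge2p_0$, then all exponents $(n_i+D)/2$ exceed $p_0$. So any $d$ of our generators have a block with $2^{d-2}$ disjoint wells. Lemma 2.2 yields $2^{(d-2)\lfloor D/d\rfloor}$ nondegenerate local minima, which is at least $2^{(1-\varepsilon)D}$ for large $D$. ∎

Exact proportionality changes the answer completely.

**Theorem 3.2.** *Let $D\ge1$ and $n_1,\dots,n_{D+1}\in(0,\infty]$. A mixture of $D+1$ $t$ densities on $\mathbb R^D$ with these degrees of freedom and proportional dispersion matrices has at most one critical point with positive semidefinite Hessian. In particular, it has at most one local minimum. This bound is attained for all $D$ and all $n_i$.*

We need an elementary inequality.

**Lemma 3.3.** *Let $X,Y>0$ and $P,R>1$, and put $N=Y+X/P$ and $N'=Y+XR$. Suppose that $a,\tilde a,b,\tilde b>0$ satisfy*

$$1\le \frac a{\tilde a}\le P,\qquad a\tilde a\le\frac{(P-1)^2}P,\qquad 1\le\frac{\tilde b}b\le R,\qquad b\tilde b\le\frac{(R-1)^2}R .$$

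*Then*

$$4XYPR\,\Big(\frac a{N'}+\frac bN\Big)\Big(\frac{R\tilde a}{N'}+\frac{\tilde b}{PN}\Big)<(PR-1)^2 .$$

*Proof.* Let $q=\sqrt{PR}>1$. By the inequality of arithmetic and geometric means,

$$N'^2\ge4XYR,\qquad PN^2\ge4XY,\qquad PNN'\ge(1+q)^2XY.$$

So the left side is at most

$$q^2a\tilde a+q^2b\tilde b+\frac{4q^2}{(1+q)^2}\big(a\tilde b+q^2\tilde ab\big).$$

Put $\vartheta=(a\tilde b/(\tilde ab))^{1/2}\in[1,q]$. Then

$$a\tilde b+q^2\tilde ab=(a\tilde ab\tilde b)^{1/2}\Big(\vartheta+\frac{q^2}\vartheta\Big)\le\frac{(P-1)(R-1)}{q}\,(1+q^2).$$

Since $4q<(1+q)^2$, the left side of the claim is less than

$$R(P-1)^2+P(R-1)^2+(1+PR)(P-1)(R-1)=(PR-1)^2 .\qquad∎$$

*Proof of Theorem 3.2.* After a linear change of coordinates, $g(x)=\sum_i\Phi_i(|x-\mu_i|^2)$. Here $\Phi_i(t)$ is a positive multiple of $(\beta_i+t)^{-p_i}$ or of $e^{-\beta_it}$, with $\beta_i>0$. Put

$$s_i(t)=-\Phi_i'(t)>0,\qquad h_i(t)=-s_i'(t)/s_i(t)>0.$$

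For $0\le t<t'$ and $P=s_i(t)/s_i(t')>1$ we have

$$1\le \frac{h_i(t)}{h_i(t')}\le P,\qquad h_i(t)\,h_i(t')\,(t'-t)^2\le\frac{(P-1)^2}P. \tag{5}$$

Indeed, for finite $n_i$ and $a=p_i+1$, the two expressions equal $P^{1/a}$ and $4a^2\sinh^2\big(\frac{\log P}{2a}\big)$. The latter decreases in $a$ and equals $(P-1)^2/P$ at $a=1$. The normal case is the limit $a\to\infty$.

Write $e_i=x-\mu_i$, evaluate $s_i$ and $h_i$ at $t_i=|e_i|^2$, and let $S=\sum_is_i$. Then $x$ is a critical point with positive semidefinite Hessian exactly when

$$\sum_is_ie_i=0,\qquad A:=\sum_is_ih_i\,e_ie_i^T\succeq\frac S2\,I. \tag{6}$$

Suppose that $x$ and $\tilde x=x+v$, $v\ne0$, both satisfy (6). We mark quantities at $\tilde x$ with a tilde. Put

$$\rho_i=\tilde s_i/s_i,\qquad z_i=s_i(\tilde t_i-t_i).$$

Since $\tilde t_i-t_i=2v^Te_i+|v|^2=2v^T\tilde e_i-|v|^2$, the first equation in (6) gives

$$X:=\sum_iz_i=S|v|^2>0,\qquad Y:=-\sum_i\rho_iz_i=\tilde S|v|^2>0. \tag{7}$$

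*Step 1: the Hessians.* By (6), the $D+1$ vectors $e_i$ span $\mathbb R^D$. So every linear relation between them is a multiple of $\sum_is_ie_i=0$. This is where $K=D+1$ enters.

Let $y=\sum_i\tilde s_ie_i=-\tilde Sv$ and $\gamma_i=s_ih_i\,e_i^TA^{-1}y$. Then $\sum_i\gamma_ie_i=y$, so $\gamma_i=s_i(\rho_i-\tau)$ for some $\tau\in\mathbb R$. Also

$$\sum_i\frac{\gamma_i^2}{s_ih_i}=y^TA^{-1}y\le\frac{2|y|^2}S=\frac{2Y^2}X .$$

The same argument applies at $\tilde x$. So for some $\tau,\tilde\tau$,

$$V:=\sum_i\frac{s_i}{h_i}(\rho_i-\tau)^2\le\frac{2Y^2}X,\qquad\tilde V:=\sum_i\frac{\tilde s_i}{\tilde h_i}(\rho_i^{-1}-\tilde\tau)^2\le\frac{2X^2}Y .$$

In particular, $V\tilde V\le4XY$.

*Step 2: reduction to pairs.* We show that in fact $V\tilde V>4XY$. The reduction to two components at a time is in the spirit of Kemperman (1991).

Let $\mathcal I=\{i:z_i>0\}$ and $\mathcal J=\{j:z_j<0\}$, so that $\rho_i<1$ on $\mathcal I$ and $\rho_j>1$ on $\mathcal J$. Put $N_i=Y+X\rho_i$. By (7), $\mathcal I$ is nonempty and $\sum_iz_iN_i=0$. Hence

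$$T:=\sum_{i\in\mathcal I}|z_i|N_i=\sum_{j\in\mathcal J}|z_j|N_j>0,$$

and the numbers $\alpha_i=|z_i|N_i/T$ sum to one over each of $\mathcal I$ and $\mathcal J$. For $(i,j)\in\mathcal I\times\mathcal J$ let

$$\lambda_{ij}=T\alpha_i\alpha_j\,\frac{\rho_j-\rho_i}{N_iN_j}>0 .$$

Then $X\sum\lambda_{ij}=T\sum\alpha_i\alpha_j(N_i^{-1}-N_j^{-1})=\sum_iz_i=X$, so $\sum\lambda_{ij}=1$.

On $\mathcal I\cup\mathcal J$ put $\kappa_i=h_i|\tilde t_i-t_i|$ and $\tilde\kappa_i=\tilde h_i|\tilde t_i-t_i|$. Then

$$\frac{s_i}{h_i}=\frac{T\alpha_i}{N_i\kappa_i},\qquad\frac{\tilde s_i}{\tilde h_i}=\frac{T\alpha_i\rho_i}{N_i\tilde\kappa_i}.$$

Drop the terms of $V$ and $\tilde V$ with $z_i=0$. Write the rest as sums over pairs $(i,j)$ with weights $\alpha_i\alpha_j$. To each pair apply $\xi^2/a+\eta^2/b\ge(\xi-\eta)^2/(a+b)$, valid for $a,b>0$. This gives $V\ge\sum\lambda_{ij}V_{ij}$ and $\tilde V\ge\sum\lambda_{ij}\tilde V_{ij}$, where

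$$V_{ij}=\frac{\rho_j-\rho_i}{\kappa_i/N_j+\kappa_j/N_i},\qquad\tilde V_{ij}=\frac{\rho_j-\rho_i}{\rho_i\rho_j\,(\rho_j\tilde\kappa_i/N_j+\rho_i\tilde\kappa_j/N_i)} .$$

By (5), Lemma 3.3 applies with $P=1/\rho_i$, $R=\rho_j$ and $(a,\tilde a,b,\tilde b)=(\kappa_i,\tilde\kappa_i,\kappa_j,\tilde\kappa_j)$. It states that $V_{ij}\tilde V_{ij}>4XY$. The Cauchy–Schwarz inequality now gives $V\tilde V>4XY$, contradicting Step 1.

*Step 3: the bound is attained.* Take $\Sigma_i=I$, and let the $\mu_i$ be the vertices of a regular simplex centred at $0$ with $|\mu_i|^2=2D$. Then $\sum_i\mu_i\mu_i^T=2(D+1)I$. Choose the weights so that $s_i=1$ at $x=0$ for all $i$. At this point $2h_i=(n_i+D+2)/(n_i+2D)>1/2$, which is read as $1$ for $n_i=\infty$. So (6) holds with strict inequality, and $0$ is a nondegenerate local minimum. ∎

## 4 Illustrations and applications

### Numerical illustration

The effect of a wall can already be seen in the plane. Let

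$$H=e^{-11x^2}+e^{-11y^2},\qquad W=(x-y)^2-2(x+y)+1.$$

The function $H$ has two crossing ridges, and the parabola $W=0$ touches both. Use coordinates $(s,W)$ with $x=s^2-W/4$ and $y=(1-s)^2-W/4$. For $0<s<1$, the function $H$ increases with $W$ near the parabola. On the parabola it equals $e^{-11s^4}+e^{-11(1-s)^4}$, with the following values.

| $s$ | 0.2 or 0.8 | 0.3 or 0.7 | 0.4 or 0.6 |
|---|---|---|---|
| $H$ | 0.9936 | 0.9860 | 0.9949 |

As in the proof of Lemma 2.4, $H+e^{-TW}$ has two disjoint wells for large $T$. Subtracting a small multiple of $x^2+y^2$ in all three exponents gives a mixture of three bivariate normal densities with two local minima. By Theorem 3.2, this is impossible with proportional covariance matrices.

### Statistical applications

1\. *Bounding the number of components.* For regular generators, a local minimum shows that a mixture has at least $D+1$ components. For normal or $t$ components with proportional dispersion matrices, two local minima show that it has at least $D+2$. By Theorem 2.1, even $2^{D-2}$ local minima do not justify this conclusion for normal components that are only approximately proportional.

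2\. *Two components.* The modes of a two-component $t$ mixture with proportional dispersion matrices lie on a line through both centres. On this line the density is a multiple of a univariate $t$ mixture with $n_i+D-1$ degrees of freedom. Three modes would give two local minima there. So Theorem 3.2 lowers the bound of Alexandrovich, Holzmann and Ray (2013, Theorem 3.2, part 2) from three modes to two.

Our examples use very unequal weights and scales, and their minima are shallow. We make no claim that they could be detected in samples of realistic size. We also do not determine the exact growth rate. For normal mixtures, Améndola, Engström and Haase (2017, Theorem 7) bound the number of nondegenerate critical points by $2^{D+\binom K2}(5+3D)^K$. The maximal number of nondegenerate local minima for $K=D+1$ therefore lies between $2^{D-2}$ and $2^{O(D^2)}$. It remains open whether the matrices in Theorem 3.1 can be taken nearly proportional when the degrees of freedom are finite and fixed in advance.

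## 5 References

Alexandrovich, G., Holzmann, H. and Ray, S. (2013). On the number of modes of finite mixtures of elliptical distributions. In: *Algorithms from and for Nature and Life*, Springer, 49–57.

Améndola, C., Engström, A. and Haase, C. (2017). Maximum number of modes of Gaussian mixtures. arXiv:1702.05066.

arXiv:2612.22234 (2026). A sharp four-equilibrium bound for three positive Riesz charges and uniqueness of the minimum on a simplex.

Edelsbrunner, H., Fasy, B. T. and Rote, G. (2013). Add isotropic Gaussian kernels at own risk: more and more resilient modes in higher dimensions. *Discrete Comput. Geom.* **49**, 797–822.

Gabrielov, A., Novikov, D., Novikov, T. and Shapiro, B. (2026). From 12 to 6: sharpening the three-charge bound in Maxwell's problem. arXiv:2607.28785.

Kemperman, J. H. B. (1991). Mixtures with a limited number of modal intervals. *Ann. Statist.* **19**, 2120–2144.

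Klee, V. and Minty, G. J. (1972). How good is the simplex algorithm? In: *Inequalities III*, Academic Press, 159–175.

Nguyen, H. D. (2026). Bounds on the number of modes of a Gaussian mixture density. arXiv:2605.15531.

Okahara, R. and Kobayashi, K. (2026). Three homoscedastic Gaussian components have at most four modes. arXiv:2610.15369.

Ray, S. and Lindsay, B. G. (2005). The topography of multivariate normal mixtures. *Ann. Statist.* **33**, 2042–2065.

Ray, S. and Ren, D. (2012). On the upper bound of the number of modes of a multivariate normal mixture. *J. Multivariate Anal.* **108**, 41–52.
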